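# Posterior computability follows from Chebyshev's inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

How much machinery does it take to turn a prediction rule into a posterior? Freer and Roy (2010) showed that the predictive distributions of an exchangeable sequence and the posterior distributions of its directing random measure can be computed from one another. Their argument depends on a computable de Finetti theorem, whose proof solves a moment problem and treats atoms separately. We give a direct proof of the full equivalence. By Chebyshev's inequality, each posterior probability that we need is the supremum of an explicit sequence of predictive probabilities, less explicit corrections. The only other ingredient is that lower bounds can be integrated. The computable de Finetti theorem follows as a by-product.

## 1 Introduction

Many Bayesian models are specified by a rule for predicting the next observation from the previous ones. When the observations $X_1,X_2,\ldots$ are exchangeable, they are conditionally i.i.d. draws from a random measure $\nu$, and inference means finding the distribution of $\nu$ given $X_{1:k}$. Nonparametric models often have no Bayes' rule for this purpose, and conditioning in general cannot be carried out by an algorithm (Ackerman, Freer, and Roy 2019).

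Freer and Roy (2010, Thm. 4) proved that an algorithm for prediction is nevertheless enough. Their proof passes from distributions to samplers and back, and then calls on the computable de Finetti theorem (Freer and Roy 2009, 2012), where most of the work is done.

Can the posterior be read off from the predictions directly? For an open interval $A$ and a rational $q$, we will see that almost surely

$$
\mathbf P[\nu(A)>q\mid X_{1:k}]
=\sup_{n\ge1}\left(\mathbf P\Big[\frac1{n^3}\sum_{j=1}^{n^3}\mathbf 1_A(X_{k+j})>q+\frac1n\ \Big|\ X_{1:k}\Big]-\frac1n\right). \tag{1}
$$

The event on the right is open and concerns finitely many observations, so the prediction rule yields lower bounds converging to its probability. Lower bounds pass through a supremum, and they are all that the representation of a measure asks for. The same identity, for finitely many conditions at once, proves the theorem.

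Section 2 gives the definitions and an integration lemma, Section 3 proves the identity, and Section 4 deduces the theorem. We assume only classical probability, including the classical de Finetti theorem, which defines $\nu$.

## 2 Computable probability theory

We use the standard representations of computable analysis (Weihrauch 2000; Schröder 2007; Freer and Roy 2012, §3).

### 2.1 Basic notions

**Definition 1 (Representation of a point).** A *space* is a $T_0$ topological space with a numbered countable subbasis. A *representation* of a point is a stream listing exactly the indices of the subbasic sets that contain it, in any order, with repetitions and pauses allowed.[^1]

The subbases of $\mathbb R$, $\mathbb R^k$ and $\mathbb R^\infty$ are the open rational intervals, boxes and cylinders. Representing a tuple amounts to representing each of its coordinates.

Call a subset of a space $S$ *elementary* if it is built from subbasic sets by finite unions and intersections. We include $\emptyset$ and $S$. Elementary sets are coded by the expressions that define them. If a point lies in an elementary set, then a finite part of any representation of the point confirms this.

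**Definition 2 (Space of measures).** The space $\mathscr P(S)$ of Borel probability measures on $S$ has as its subbasis the sets $\{m: m(A)>q\}$, for $A$ elementary and $q$ rational.

On $\mathscr P(\mathbb R)$ this gives the usual weak topology.

To *compute a real number from below* is to list the rationals smaller than it. Thus **representing a measure is the same as computing from below the mass of every elementary set**. Computability from below is preserved by finite averages, by subtraction of a rational, and by suprema of uniformly given sequences.

A *procedure* is a program, together with an oracle stream, that reads an input stream and writes an output stream. A function is represented by a procedure that evaluates it, and is *computable* when no oracle is needed. A procedure *computes $f:S\to[0,1]$ from below at $y$* if it computes $f(y)$ from below on every representation of $y$. "Almost everywhere" will mean on a Borel set of full measure. Off that set, a procedure may stall or give wrong answers.

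### 2.2 Integration

The following is an almost-everywhere form of a standard fact (compare Schröder 2007, Prop. 3.6).

**Lemma 1.** *Given a representation of $\rho\in\mathscr P(S)$ and a procedure that computes a Borel function $f:S\to[0,1]$ from below $\rho$-almost everywhere, one can uniformly compute $\int f\,d\rho$ from below.*

*Proof.* For a finite input $w$, let $[w]$ be the intersection of the subbasic sets that it lists. A point has a representation beginning with $w$ exactly when it lies in $[w]$. Run the procedure on all finite inputs in parallel. For rational $q$, let $V_q$ be the union of those $[w]$ for which it prints $q$ without reading past the end of $w$.

At every point $y$ where the procedure is correct, $y\in V_q$ if and only if $f(y)>q$. Hence $\rho\{f>q\}=\rho(V_q)$. This number is the supremum of the masses of the finite subunions of $V_q$. These are elementary, so we can compute it from below. Finally,

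$$
\int f\,d\rho=\sup_{n\ge1}\ \frac1n\sum_{i=1}^n\rho\{f>i/n\},
$$

because $\frac1n\sum_{i=1}^n\mathbf 1\{f>i/n\}$ lies between $f-\frac1n$ and $f$. □

### 2.3 Conditional distributions

Let $\xi$ and $\eta$ be random variables in $S$ and $\mathbb R^k$. A *version* of $\mathbf P[\xi\mid\eta]$ is a measurable map $\phi:\mathbb R^k\to\mathscr P(S)$ such that $\phi(\eta)(B)=\mathbf P[\xi\in B\mid\eta]$ a.s. for each Borel set $B$.

**Definition 3 (Representation of a conditional distribution).** A procedure *represents* $\mathbf P[\xi\mid\eta]$ if, for some version $\phi$ and for $\mathbf P_\eta$-almost every $x$, it turns every representation of $x$ into a representation of $\phi(x)$. A sequence of conditional distributions is represented by one procedure that also takes the index as input.

## 3 Computable de Finetti measures

A random sequence is *exchangeable* if finite permutations of its terms preserve its distribution. Write $m^N$ for the $N$-fold product of a measure $m$.

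**Theorem 1 (de Finetti; see Kallenberg 2005, §1.1).** *For every infinite exchangeable sequence $X$ of real random variables, there is an a.s. unique random element $\nu$ of $\mathscr P(\mathbb R)$ such that $\mathbf P[X\in\cdot\mid\nu]=\nu^\infty$ a.s.*

We call $\nu$ the *directing random measure* and its distribution the *de Finetti measure*. To represent that distribution, or a posterior, we need lower bounds on the mass of each elementary set $U\subseteq\mathscr P(\mathbb R)$. Such a set has the form

$$
U=\big\{m:\ \Phi\big(m(A_1)>q_1,\ \ldots,\ m(A_r)>q_r\big)\big\},
$$

where the $A_i\subseteq\mathbb R$ are elementary, the $q_i$ are rational, and $\Phi$ combines its arguments using only "and" and "or". In particular, $\Phi$ is *monotone*: if it is true, it stays true when more of its arguments become true.

We replace each mass by a sample frequency and raise each threshold slightly. For $n\ge1$, put $N=n^3$. For $y\in\mathbb R^N$, let $F_i(y)$ be the fraction of the coordinates of $y$ that lie in $A_i$, and define

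$$
E_n=\big\{y\in\mathbb R^N:\ \Phi\big(F_1(y)>q_1+\tfrac1n,\ \ldots,\ F_r(y)>q_r+\tfrac1n\big)\big\}. \tag{2}
$$

**Lemma 2.** *The indicator of $E_n$ is computable from below everywhere, uniformly in $U$ and $n$. For every probability measure $\mu$ on $\mathscr P(\mathbb R)$,*

$$
\mu(U)=\sup_{n\ge1}\left(\int m^{n^3}(E_n)\,\mu(dm)-\frac rn\right). \tag{3}
$$

*Proof.* While reading a representation of $y$, evaluate the condition in (2), counting $y_j$ as a member of $A_i$ only once this has been confirmed. The counts rise to their true values in finite time. By monotonicity, the condition becomes true at some stage if and only if $y\in E_n$. This proves the first claim.

Now fix $m$. Under $m^N$, the frequency $F_i$ has mean $m(A_i)$ and variance at most $n^{-3}$. By Chebyshev's inequality and a union bound, the event

$$
G_n=\{\,|F_i-m(A_i)|\le\tfrac1n\ \text{ for all } i\le r\,\}
$$

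has probability at least $1-r/n$. On this event,

$$
m(A_i)>q_i+\tfrac2n\quad\Longrightarrow\quad F_i>q_i+\tfrac1n\quad\Longrightarrow\quad m(A_i)>q_i .
$$

If $m\notin U$, the second implication and monotonicity give $E_n\cap G_n=\emptyset$. So $m^N(E_n)\le r/n$ for every $n$.

If $m\in U$, then for all large $n$, every $i$ with $m(A_i)>q_i$ also has $m(A_i)>q_i+2/n$. The first implication and monotonicity then give $G_n\subseteq E_n$. So $m^N(E_n)\to1$.

Thus the functions $h_n(m)=m^N(E_n)-r/n$ satisfy $-r\le h_n\le\mathbf 1_U$ and converge pointwise to $\mathbf 1_U$. Their integrals are at most $\mu(U)$, and they converge to $\mu(U)$ by bounded convergence. □

**Example 1.** Let $\mu$ be concentrated on the law of a fair coin, and let $U$ say that heads has probability greater than $1/2$, so that $\mu(U)=0$. The frequency of heads exceeds $1/2$ with probability tending to $1/2$, which is why (2) raises the threshold. For $n\ge3$ it exceeds even the raised threshold with positive probability, which is why (3) subtracts a correction.

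We record the following consequence, although Section 4 does not use it.

**Corollary 1 (Computable de Finetti; Freer and Roy 2009, 2012).** *Representations of the distribution $\chi$ of a real exchangeable sequence and of its de Finetti measure $\mu$ are uniformly computable from one another.*

*Proof.* The integral in (3) equals $\chi(E_n\times\mathbb R^\infty)$. Given $\chi$, Lemmas 1 and 2 compute it from below, and hence compute $\mu(U)$ from below.

Conversely, an elementary set $C\subseteq\mathbb R^\infty$ involves finitely many coordinates, and its indicator is computable from below. Given $m$, integrate these coordinates out one at a time by Lemma 1 to compute $m^\infty(C)$ from below. One more application gives $\chi(C)=\int m^\infty(C)\,\mu(dm)$. □

## 4 Posterior analysis of exchangeable sequences

Lemma 2 holds for every $\mu$, so we may apply it to a posterior. The integral in (3) then becomes a predictive probability, which we evaluate one observation at a time.

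**Theorem 2 (Freer and Roy 2010, Thm. 4).** *Representations of the predictives $\{\mathbf P[X_{k+1}\mid X_{1:k}]\}_{k\ge0}$ of a real exchangeable sequence $X$, and of the posteriors $\{\mathbf P[\nu\mid X_{1:k}]\}_{k\ge0}$ of its directing random measure, can be computed from one another by programs that do not depend on $X$.*

*Proof.* Let $p_k$ and $\pi_k$ be versions of the $k$th predictive and posterior. For the family that is given, take the versions that its procedure computes. "Almost every $x\in\mathbb R^k$" refers to the distribution of $X_{1:k}$, and $\mathbb R^0$ is a single point.

Given $\nu$ and $X_{1:k}$, the next $N$ observations have distribution $\nu^N$. Averaging over $\nu$ shows that, for each Borel set $E\subseteq\mathbb R^N$ and almost every $x\in\mathbb R^k$,

$$
\mathbf P[X_{k+1:k+N}\in E\mid X_{1:k}=x]=\int m^N(E)\,\pi_k(x)(dm). \tag{4}
$$

*From posteriors to predictives.* For elementary $A\subseteq\mathbb R$, equation (4) gives $p_k(x)(A)=\int m(A)\,\pi_k(x)(dm)$ almost everywhere. The integrand is computable from below by Definition 2. So Lemma 1 computes $p_k(x)(A)$ from below for almost every $x$.

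*From predictives to posteriors.* Fix $k$, an elementary set $U\subseteq\mathscr P(\mathbb R)$, and $n\ge1$, and put $N=n^3$. Define Borel functions $g_j:\mathbb R^j\to[0,1]$ by

$$
g_{k+N}(x)=\mathbf 1_{E_n}(x_{k+1:k+N}),\qquad
g_j(x)=\int g_{j+1}(x,y)\,p_j(x)(dy)\quad(k\le j<k+N).
$$

By downward induction, we construct procedures that compute the $g_j$ from below almost everywhere. Lemma 2 supplies one for $g_{k+N}$. Suppose the procedure for $g_{j+1}$ is correct on a Borel set $D$ of full measure. Then

$$
1=\mathbf P\{X_{1:j+1}\in D\}=\int p_j(x)\{y:(x,y)\in D\}\ \mathbf P_{X_{1:j}}(dx),
$$

so the integrand equals $1$ almost everywhere. For almost every $x$, any representation of $x$ therefore gives us both a representation of $p_j(x)$ and a procedure computing $g_{j+1}(x,\cdot)$ from below $p_j(x)$-almost everywhere. Lemma 1 then computes $g_j(x)$ from below, completing the induction.

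Write $g_k^{U,n}$ for the resulting function $g_k$. By the tower property, it equals the left side of (4) with $E=E_n$ almost everywhere. Applying (3) to $\mu=\pi_k(x)$ gives

$$
\pi_k(x)(U)=\sup_{n\ge1}\Big(g_k^{U,n}(x)-\frac rn\Big) \tag{5}
$$

for almost every $x$. Hence we can compute $\pi_k(x)(U)$ from below for almost every $x$.

In both directions there are only countably many elementary sets, so for each $k$ a single null set contains all the exceptions. Running the computations for all elementary sets in parallel produces the required representation. Each step builds a procedure explicitly from the given one, uniformly in all indices and with no other information about $X$. □

Equation (1) is the case of (5) with a single condition. No oracle has been added, so the posteriors are computable if and only if the predictives are.

The proof uses neither the order nor the metric of $\mathbb R$. It applies unchanged to observations in any space $S$ whose Borel $\sigma$-algebra is standard, Hausdorff or not.[^2]

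**Example 2.** Take the urn scheme of Blackwell and MacQueen (1973), with $p_k(x)=(\alpha H+\sum_{i\le k}\delta_{x_i})/(\alpha+k)$. For a rational interval $A$, put $a=\alpha H(A)+\#\{i\le k:x_i\in A\}$ and $b=\alpha+k-a$, and suppose both are positive. The number of the next $N$ observations that fall in $A$ is beta-binomial with parameters $(N,a,b)$. Equation (1) recovers from its tails those of the $\mathrm{Beta}(a,b)$ posterior of $\nu(A)$. If $H$ has an atom at an endpoint of $A$, some observations may be impossible to confirm as lying outside $A$. This does no harm, since the algorithm only counts observations confirmed to lie inside.

## 5 Related work

Theorem 2, and the idea of proving it by continuing the observed sequence with the prediction rule, are due to Freer and Roy (2010). Their proof uses Schröder's (2007) equivalence between measures and samplers together with the computable de Finetti theorem. The full proof of the latter (Freer and Roy 2012) recovers a distribution from its mixed moments by effective Weierstrass approximation. That settles the case where $\nu$ has no atoms. Atoms can make the moments computable only from below, and a further argument, modelled on a randomized algorithm, deals with them. Lemmas 1 and 2 replace all of these steps.

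The two approaches are related. For a single condition, $m^N(E_n)$ is a Bernstein polynomial in $m(A)$, and our estimate is the one behind Bernstein's (1912) proof of the Weierstrass theorem. Expanding this polynomial into monomials produces coefficients of both signs, and so calls for upper bounds on moments. Left unexpanded, it is the probability of an open event, and lower bounds suffice.

Hoyrup (2011) computes ergodic decompositions on Cantor space over effectively compact classes of ergodic measures, which covers the binary case of Corollary 1. That method inverts a computable injection on an effectively compact space of measures. To reach Theorem 2 this way, one would also need to compactify the line, transfer the representations, and carry out the passage from predictives.

Approximating a posterior by the law of a future empirical measure is a familiar idea, and underlies predictive resampling (Fong, Holmes, and Walker 2023). Bassetti (2008) bounds the error in Wasserstein distance, conditioning on $\nu$ as in (4). Ackerman, Avigad, Freer, Roy, and Rute (2018, Thm. 3.5) use a distribution-free sampling bound to compute a graphon in the cut metric. A proof of Theorem 2 from metric estimates would need a metric on $\mathscr P(\mathscr P(\mathbb R))$, a rate valid without moment assumptions, and a translation between metric approximations and the lower bounds of Definition 2. Identity (3) produces those lower bounds directly.

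Finally, the sets $E_n$ are open rejection regions of a consistent test of the hypothesis $m\notin U$, with level at most $r/n$. The existence of such tests for weakly open alternatives is known. See Genin and Kelly (2017) and Boeken, Skapinakis, Genin, and Mooij (2026, Thm. 4), in a line of work going back to Dembo and Peres (1994). The contribution here is the observation that the power of such a test, minus its level and averaged over the posterior, gives exactly the lower bounds that represent the posterior. We know of no earlier proof of Theorem 2 or Corollary 1 by this route.

[^1]: Freer and Roy (2010, Def. 2) word this more loosely, asking only for enough subbasic sets to determine the point. On $\mathbb R^k$ the two conventions are computably equivalent. For measures, complete lists are the convention of the results that they invoke, and the looser wording cannot be meant literally. For instance, the conditions $m\big((-\frac1i,\frac1i)\cup(1,1+\frac1i)\big)>1-\frac1i$, for $i\ge1$, determine $\delta_0$. Yet any finitely many of them also hold for some $\delta_t$ with $t>1$, so the sampling program of their Lemma 3 could not exist.

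[^2]: The elementary sets form a $\pi$-system generating the Borel sets of $S$. So the Borel $\sigma$-algebra of $\mathscr P(S)$ is generated by the maps $m\mapsto m(B)$ and is again standard. Standardness is used only for Theorem 1 and for the existence of the conditional distributions.
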